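\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{bm}
\usepackage{bbold}
\usepackage{amsthm}
\usepackage{hyperref}

\title{Existence of Direct Solutions to Tropical Optimization Problems: a Criterion and Undecidability, with Application to\\ Project Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\maketitle

\begin{abstract}
We ask which optimization problems over an idempotent semifield have a direct solution, that is, a formula that expresses minimizers through the data by the semifield operations and roots. We prove that such a formula exists if and only if, over the real numbers, a minimizer can be chosen continuously. For problems with tropically convex solution sets, this criterion yields an algorithm that finds a direct solution or shows that there is none. Our main result is that no such algorithm exists in general. Given a Diophantine equation, we construct an unconstrained problem with two unknowns and six data, which has a complete direct solution if the equation is solvable, and no direct solution otherwise. The number of unknowns cannot be reduced. As consequences, the length of direct solutions has no computable bound, and undecidability persists when any fixed number of case distinctions is allowed. We apply the results to time-constrained project scheduling, where the existence of a direct solution turns out to be decidable for activities that share single machines, and undecidable for general renewable resources.
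\end{abstract}

\section{Introduction}

Tropical optimization deals with extremal problems whose objective functions and constraints are written in the operations of an idempotent semifield. Such problems occur in project scheduling, location analysis and decision making, and have accompanied tropical mathematics from its beginning \cite{CG,Butkovic}.

A distinctive aim in this area is to solve problems directly, by a formula in the data rather than by an iterative procedure. Formulas that describe all minimizers are known for a growing list of problems \cite{KrivulinMulti,KrivulinExtremal,KrivulinAlgebraic}. Our starting point is the paper of Krivulin \cite{KrivulinDirect}, which gives such a formula for the function $\bm{x}^{-}\bm{A}\bm{x}\oplus\bm{x}^{-}\bm{p}\oplus\bm{q}^{-}\bm{x}\oplus r$ under linear and boundary constraints, and uses it to minimize the maximum flow-time in a project. Related problems with two-sided constraints are treated by algorithms \cite{PSW}.

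These results are obtained one problem at a time, and do not tell how far the direct approach extends. One may hope for a general method that takes a problem, and either returns a formula or reports that none exists. There are grounds for this hope. The first-order theory of the semifield is decidable, so that any proposed formula can be checked mechanically. Moreover, every polynomial algorithm for linear optimization over a family of integral polytopes can be converted into circuits of polynomial size that evaluate the optimal value by the semifield operations (see \cite{KKT} and the concurrent works discussed there).

In this paper, we characterize the problems that have direct solutions, and show that the general method does not exist. First, we prove that the only obstacle to a formula is topological: a direct solution exists, over all semifields at once, exactly when a minimizer can be chosen continuously over the reals (Theorem~\ref{T-criterion}). Then, we encode Hilbert's tenth problem in this condition. It follows that the existence of a direct solution, and that of a complete direct solution, are undecidable for unconstrained problems in two unknowns (Theorem~\ref{T-main}). Both questions are decidable for one unknown. They are also decidable, for any number of unknowns, when the solution sets are tropically convex, as they are in \cite{KrivulinDirect,PSW} (Theorem~\ref{T-convex} and Corollary~\ref{C-components}).

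The closest earlier results lie outside tropical optimization. Fefferman and Koll\'ar \cite{FK} replace continuous solutions of linear equations with polynomial coefficients by semialgebraic ones, and Aschenbrenner and Thamrongthanyalak \cite{AT} obtain semilinear selections of lower semicontinuous families of convex sets. Our criterion needs neither convexity nor lower semicontinuity. Hilbert's tenth problem was used by \v{C}adek et al.\ \cite{Cadek} to prove that the extendability of continuous maps is undecidable. That problem does not account for two unknowns, since extending a map into a fixed planar polyhedron amounts to solving equations in a free group, which is decidable \cite{Makanin}. We instead let the holes of a planar solution set close up as the data vary. This realizes geometrically the known idea that word and group equations become undecidable when letters can be counted \cite{BS,CGa}.

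We apply the results to the scheduling model of \cite{KrivulinDirect}, extended by renewable resources. Without resources, a complete direct solution always exists. With resources, it is undecidable whether an optimal schedule can be written as a formula in the time unit and the dates of five external events.

Section~\ref{S-BD} fixes the notion of a direct solution. Section~\ref{S-PR} contains auxiliary results on piecewise linear maps and selections. Section~\ref{S-EDS} gives examples, proves the criterion and the undecidability theorem, and then examines decidable special cases. The scheduling application and a numerical example are in Section~\ref{S-APS}.

\section{Basic definitions, notation and observations}
\label{S-BD}

\subsection{Idempotent semifield}

We use the setting of \cite{KrivulinDirect}. Let $(\mathbb{X},\oplus,\otimes,\mathbb{0},\mathbb{1})$ be a linearly ordered, radicable idempotent semifield with more than two elements. Equivalently, the nonzero elements form a nontrivial divisible ordered Abelian group under $\otimes$, and $\oplus$ returns the greater of two elements. The principal example is $\mathbb{R}_{\max,+}=(\mathbb{R}\cup\{-\infty\},\max,+,-\infty,0)$. All variables take nonzero values. A problem in which certain coefficients are zero is represented by omitting the corresponding terms.

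An \emph{expression} is built from variables and $\mathbb{1}$ by $\oplus$, $\otimes$ and rational powers. A vector expression is a finite list of expressions. The lesser of two elements is the expression $(x^{-1}\oplus y^{-1})^{-1}$. For matrices and vectors of a given size, the product, the conjugate transpose $\bm{x}^{-}=(x_{i}^{-1})$, the trace, the spectral radius and the Kleene star $\bm{A}^{\ast}=\bm{I}\oplus\bm{A}\oplus\cdots\oplus\bm{A}^{n-1}$ are all given by expressions in the entries.

A set of vectors is \emph{tropically convex} if, with any $\bm{y}_{1},\ldots,\bm{y}_{m}$, it contains all combinations $\alpha_{1}\bm{y}_{1}\oplus\cdots\oplus\alpha_{m}\bm{y}_{m}$ such that $\alpha_{1}\oplus\cdots\oplus\alpha_{m}=\mathbb{1}$.

\subsection{Problems and direct solutions}

A \emph{problem} with a vector $\bm{a}$ of $k$ data and a vector $\bm{x}$ of $n$ unknowns is specified by two expressions $f$ and $g$, and asks to
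\begin{equation}
\begin{aligned}
&\text{minimize}&&f(\bm{a},\bm{x}),
\\
&\text{subject to}&&g(\bm{a},\bm{x})\leq\mathbb{1}.
\end{aligned}
\label{P-general}
\end{equation}
Any finite system of equations and nonstrict inequalities between expressions can be written as one such constraint. We consider only problems in which the minimum is attained whenever the constraint can be satisfied. Denote the set of minimizers by $S(\bm{a})$, and put
$$
S=\{(\bm{a},\bm{x})\mid\bm{x}\in S(\bm{a})\},
\qquad
D=\{\bm{a}\mid S(\bm{a})\ne\emptyset\}.
$$

A \emph{direct solution} is a vector expression $\bm{X}(\bm{a})$ such that $\bm{X}(\bm{a})\in S(\bm{a})$ for all $\bm{a}\in D$. A \emph{complete direct solution} is a vector expression $\bm{X}(\bm{a},\bm{u})$, with any number of additional variables $\bm{u}$, whose set of values is exactly $S(\bm{a})$ for each $\bm{a}\in D$. Borrowing a term from Boolean equations, we call it \emph{reproductive} if $\bm{u}$ has $n$ entries and $\bm{X}(\bm{a},\bm{u})=\bm{u}$ for all $\bm{u}\in S(\bm{a})$.

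Complete solutions are often stated with lower and upper bounds on $\bm{u}$. This is no more general, because truncation of $\bm{u}$ to such bounds is an expression. Setting all entries of $\bm{u}$ to $\mathbb{1}$ turns a complete direct solution into a direct one.

The choice of the semifield plays no role in these definitions.
\begin{lemma}
\label{L-transfer}
A given vector expression is a direct (complete, reproductive) solution of a given problem either over all semifields $\mathbb{X}$ or over none, and there is an algorithm that determines which is the case.
\end{lemma}
\begin{proof}
Each of these properties, as well as the attainment of the minimum, is a first-order sentence about the ordered group of nonzero elements. The theory of nontrivial divisible ordered Abelian groups is complete and decidable \cite[Section~3.1]{Marker}.
\end{proof}

Thus, a direct solution that exists can always be found by enumerating expressions. The question is whether it exists.

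\section{Preliminary results}
\label{S-PR}

By Lemma~\ref{L-transfer}, we may work over $\mathbb{R}_{\max,+}$. In the proofs, we use ordinary arithmetic notation, and measure distances in the maximum norm $\|\cdot\|$. Expressions are then built from variables by maximum, minimum, addition and multiplication by rational numbers. They are continuous and positively homogeneous.

\subsection{Semilinear sets}

A set is \emph{semilinear} if it is a finite Boolean combination of half-spaces with rational coefficients. It is then a finite union of relatively open convex semilinear sets, which we call \emph{cells}. By Fourier--Motzkin elimination, every set defined from semilinear sets by a first-order formula is semilinear and can be computed. A \emph{polyhedron} is a compact semilinear set. A map is \emph{piecewise linear} (PL) if it is continuous and has a semilinear graph.

We use the following standard facts \cite[Chapters~2 and~3]{RS}, whose proofs preserve the rationality of vertices. A polyhedron can be triangulated so that given subpolyhedra become subcomplexes. A PL map between triangulated polyhedra becomes simplicial after subdividing both. After a barycentric subdivision, every subcomplex is \emph{full}, which means that it contains each simplex whose vertices it contains. All triangulations below have rational vertices.

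The next statement is a form of the known representation of PL functions by lattice polynomials \cite{Beynon,Ovchinnikov}.
\begin{lemma}
\label{L-cones}
For any nonempty closed semilinear cone $C\subset\mathbb{R}^{k}$, the following statements hold:
\begin{enumerate}
\item Some expression $d_{C}\geq0$ vanishes exactly on $C$.
\item Every positively homogeneous PL map on $C$ is the restriction of a vector expression.
\item Some vector expression $\bm{\rho}$ maps $\mathbb{R}^{k}$ into $C$ and is the identity on $C$.
\end{enumerate}
All these expressions can be computed.
\end{lemma}
\begin{proof}
Write $C$ as a union of cells, and replace each cell by the closed cone $C_{i}$ that it generates. Each $C_{i}$ is given by finitely many homogeneous linear inequalities $l_{ij}\leq0$. Put $d_{i}=\max(0,\max_{j}l_{ij})$ and $d_{C}=\min_{i}d_{i}$.

Let $F$ be a scalar positively homogeneous PL function on $C$. By decomposing its graph in the same way, we may assume that $F$ equals a rational linear form $l_{i}$ on $C_{i}$. Cover $C$ by finitely many finitely generated cones contained in $C$, on each of which $F$ and all $d_{i}$ are linear. At a generator with $d_{i}=0$ we have $F=l_{i}$. Hence, for a large integer $M$, the inequalities $F\leq l_{i}+Md_{i}$ hold at all generators, and so on $C$. Therefore, $F=\min_{i}(l_{i}+Md_{i})$ on $C$.

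Finally, triangulate the set $\|\bm{a}\|=1$ so that its intersection with $C$ is a full subcomplex. Let $\bm{\rho}$ fix the vertices in $C$, send the other vertices to the origin, and be linear on the cone over each simplex. It has the required properties, and is an expression by the second statement. Each of the expressions can be found by enumeration, since the property required of it is decidable.
\end{proof}

\subsection{Piecewise linear selections}

We regard a set $T\subset D\times\mathbb{R}^{n}$ as a family of fibers $T(\bm{a})=\{\bm{x}\mid(\bm{a},\bm{x})\in T\}$ over $D$. A \emph{selection} is a map $\bm{s}$ on $D$ such that $\bm{s}(\bm{a})\in T(\bm{a})$ for all $\bm{a}$.

The usual simplicial approximation of a selection need not be a selection. The next lemma overcomes this by working from the simplices of the highest dimension in the base down to its vertices.
\begin{lemma}
\label{L-PL}
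Let $K\subset\mathbb{R}^{k}\times\mathbb{R}^{n}$ be a polyhedron with projection $L\subset\mathbb{R}^{k}$. Suppose that $K$ has a continuous selection $\bm{s}$ over $L$, which is PL on a polyhedron $E\subset L$, possibly empty. Then, $K$ has a PL selection that equals $\bm{s}$ on $E$.
\end{lemma}
\begin{proof}
Put $\sigma(\bm{a})=(\bm{a},\bm{s}(\bm{a}))$. Triangulate $K$ and $L$ so that the projection $\pi$ is simplicial and $\sigma(E)$ is a subcomplex. Then, $E$ is a subcomplex of $L$, and $\sigma$ is affine on its simplices. We identify points with their vectors of barycentric coordinates. In these coordinates, $\pi$ is the linear map that adds up the coordinates of the vertices lying over each vertex of $L$. Let $N$ be the number of vertices of $K$.

We prove the following claim by downward induction on $j$.

\emph{If every point of a polyhedron $B\subset L$ has at least $j$ nonzero coordinates, then, for each $\eta>0$, there is a PL map $\tau\colon B\to K$ such that $\pi\tau$ is the identity, $\|\tau-\sigma\|\leq\eta$ on $B$, and $\tau=\sigma$ on $B\cap E$.}

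For large $j$, the set $B$ is empty. The case $j=1$, $B=L$ gives the lemma.

Let $A$ be the set of points of $B$ with exactly $j$ nonzero coordinates. It is the intersection of $B$ with a skeleton of $L$, and hence is compact. The $j$th largest coordinate is continuous and positive on $A$, so that all nonzero coordinates of points of $A$ are at least some $c>0$. Put $\varepsilon=\min(c,\eta)/(5N)$.

Triangulate $B$ so that each simplex lies in a simplex of $L$, the subcomplex $A$ is full, and $\sigma$ varies by at most $\varepsilon$ on each simplex. Let $C$ be the union of the simplices with no vertex in $A$. Its points have at least $j+1$ nonzero coordinates. The induction hypothesis provides $\tau$ on $C$ with error at most $\varepsilon$. Subdivide $C$ so that $\tau$ is affine on its simplices. Each simplex of $B$ is the join of a face in $A$ and a face in $C$, either of which may be empty. Thus, $B$ is subdivided into joins $\alpha\ast\beta$, where $\alpha$ is a simplex of $A$, and $\beta$ is a simplex of the subdivided $C$.

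It remains to define $\tau$ at a vertex $\bm{v}$ of $A$. Call a vertex of $K$ \emph{heavy} for $\bm{v}$ if its coordinate in $\sigma(\bm{v})$ is at least $3\varepsilon$. Each nonzero coordinate of $\bm{v}$ is at least $5N\varepsilon$, and so there is a heavy vertex over the corresponding vertex of $L$. Transfer every other coordinate of $\sigma(\bm{v})$ to a heavy vertex with the same projection. Then perturb the heavy coordinates slightly to make them rational, keeping their sums over the vertices of $L$. We obtain a rational point $\tau(\bm{v})$, supported on heavy vertices, such that
$$
\pi\tau(\bm{v})=\bm{v},
\qquad
\|\tau(\bm{v})-\sigma(\bm{v})\|\leq4N\varepsilon.
$$
Extend $\tau$ affinely to each join $\alpha\ast\beta$. Then, $\pi\tau$ is the identity, and the error is at most $4N\varepsilon+\varepsilon\leq\eta$.

Let us verify that $\tau(\alpha\ast\beta)\subset K$. Take for $\bm{y}\in K$ the value of $\tau$ at the barycenter of $\beta$, or any value of $\sigma$ on $\alpha$ if $\beta$ is empty. The support of $\bm{y}$ contains the supports of the values of $\tau$ at the vertices of $\beta$. For each vertex $\bm{v}$ of $\alpha$, we have $\|\bm{y}-\sigma(\bm{v})\|\leq2\varepsilon$, so that this support also contains all vertices heavy for $\bm{v}$. Hence, $\tau(\alpha\ast\beta)$ lies in the smallest simplex of $K$ containing $\bm{y}$.

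Finally, $B\cap E$ is a union of simplices of the subdivision, on each of which both $\sigma$ and $\tau$ are affine. They agree at the vertices in $C$ by induction. At a vertex $\bm{v}\in A\cap E$, the point $\tau(\bm{v})$ lies in the smallest simplex containing $\sigma(\bm{v})$, and so in $\sigma(E)$. Since $\pi$ is injective on $\sigma(E)$, we have $\tau(\bm{v})=\sigma(\bm{v})$.
\end{proof}

\subsection{Tropically convex families}

For a family $T$ over $D$, define its refinements by $T_{0}=T$ and
$$
T_{j+1}(\bm{a})=\{\bm{x}\in T_{j}(\bm{a})\mid\dist(\bm{x},T_{j}(\bm{b}))\to0\ \text{as}\ \bm{b}\to\bm{a}\ \text{in}\ D\},
$$
where the distance to the empty set is infinite. The family is \emph{lower semicontinuous} if $T_{1}=T$. Such refinements are a standard tool \cite{Brown,FK}. We combine them with the argument of Michael \cite{Michael}, a max-plus version of which is known from \cite{Zarichnyi}.

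\begin{lemma}
\label{L-refinement}
Let $T$ be a semilinear family over a semilinear set $D\subset\mathbb{R}^{k}$, with closed tropically convex fibers. Then, $T$ has a continuous selection if and only if $T_{k}(\bm{a})\ne\emptyset$ for all $\bm{a}\in D$. This condition is decidable.
\end{lemma}
\begin{proof}
The refinements are defined by first-order formulas, which gives decidability. A continuous selection of $T_{j}$ is one of $T_{j+1}$, which gives necessity.

We show that $T_{k+1}=T_{k}$. Put $Z_{0}=D$. Given a semilinear set $Z_{j}$, write $T_{j}$ as a union of cells, and partition $Z_{j}$ into cells that are contained in or disjoint from the projection of each of them. The projection of a cell onto its image is an open map. Hence, the restriction of $T_{j}$ to each cell $Q$ of $Z_{j}$ is lower semicontinuous. Let $Z_{j+1}$ be the intersection of $D$ with the union of all sets $\overline{Q}\setminus Q$. The dimension decreases at each step, so that $Z_{k+1}$ is empty.

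We claim that $T_{j+1}=T_{j}$ outside $Z_{j+1}$. Let $\bm{a}\notin Z_{j+1}$, $\bm{x}\in T_{j}(\bm{a})$ and $\bm{b}\to\bm{a}$. If $\bm{b}$ runs through a cell of $Z_{j}$, then $\bm{a}$ is in that cell, and $\dist(\bm{x},T_{j}(\bm{b}))\to0$. If $\bm{b}$ stays outside $Z_{j}$, then $j\geq1$ and $T_{j}(\bm{b})=T_{j-1}(\bm{b})$ by induction, and the same limit follows from the definition of $T_{j}(\bm{a})$. This proves the claim, and thus $T_{k}$ is lower semicontinuous.

If each vector in a tropically convex combination moves by less than $\varepsilon$, then so does the combination. It follows that the fibers of $T_{k}$, which are closed, are tropically convex, and that so are their open $\varepsilon$-neighborhoods and all open balls.

Suppose that these fibers are nonempty. We construct continuous maps $\bm{s}_{j}$ with $\dist(\bm{s}_{j}(\bm{a}),T_{k}(\bm{a}))<2^{-j}$ and $\|\bm{s}_{j}(\bm{a})-\bm{s}_{j-1}(\bm{a})\|<2^{1-j}$, where the second condition is omitted for $j=0$. For each $\bm{y}\in\mathbb{R}^{n}$, consider the set of those $\bm{a}$ for which $\bm{y}$ satisfies the conditions required of $\bm{s}_{j}(\bm{a})$. These sets form an open cover of $D$. Take a locally finite partition of unity $\varphi_{\bm{y}}$ subordinate to it, and define
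$$
\bm{s}_{j}(\bm{a})=\max_{\bm{y}}\Bigl(\bm{y}+\log\frac{\varphi_{\bm{y}}(\bm{a})}{\max_{\bm{z}}\varphi_{\bm{z}}(\bm{a})}\Bigr),
$$
with the addition and the maximum taken entry-wise, and $\log0=-\infty$. This map is continuous, and satisfies both conditions by tropical convexity. The uniform limit of the maps $\bm{s}_{j}$ is a continuous selection.
\end{proof}

\section{Existence of direct solutions}
\label{S-EDS}

\subsection{Examples of optimization problems}

The problem solved in \cite{KrivulinDirect} has as its data the entries of matrices $\bm{A},\bm{B}$, vectors $\bm{p},\bm{q},\bm{g},\bm{h}$, and a scalar $r$. In tropical notation, it is to
\begin{equation}
\begin{aligned}
&\text{minimize}&&\bm{x}^{-}\bm{A}\bm{x}\oplus\bm{x}^{-}\bm{p}\oplus\bm{q}^{-}\bm{x}\oplus r,
\\
&\text{subject to}&&\bm{B}\bm{x}\oplus\bm{g}\leq\bm{x}\leq\bm{h}.
\end{aligned}
\label{P-source}
\end{equation}
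It is shown there that, for consistent constraints, the minimum $\theta$ is given by an expression in the data, and the minimizers are the vectors
$$
\bm{x}=(\theta^{-1}\bm{A}\oplus\bm{B})^{\ast}\bm{u},
\qquad
\theta^{-1}\bm{p}\oplus\bm{g}\leq\bm{u}\leq((\theta^{-1}\bm{q}^{-}\oplus\bm{h}^{-})(\theta^{-1}\bm{A}\oplus\bm{B})^{\ast})^{-}.
$$
Each minimizer is obtained at $\bm{u}=\bm{x}$, so that this solution is reproductive.

A two-sided constraint can rule out a formula. Let us minimize $x$ subject to $\mathbb{1}\leq x$ and $a_{1}\leq x\oplus a_{2}$. The minimizer is $\mathbb{1}$ if $a_{1}\leq a_{2}$, and $\mathbb{1}\oplus a_{1}$ otherwise. It is discontinuous, and so is not an expression.

The obstacle may also be global. In ordinary notation, take the data $a_{0}\in\mathbb{R}$ and $\bm{b}\in\mathbb{R}^{2}$, and minimize $\max(\|\bm{x}-\bm{b}\|,2a_{0}-2\|\bm{b}\|)$ subject to $\|\bm{b}\|\leq\|\bm{x}\|=a_{0}$. The minimum is the expression $2a_{0}-2\|\bm{b}\|$. However, a direct solution would retract a square onto its boundary, which is impossible.

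\subsection{General criterion}

We now show that all obstacles to a direct solution are of a topological nature.
\begin{theorem}
\label{T-criterion}
For any problem \eqref{P-general}, with the sets $S$ and $D$ taken over $\mathbb{R}_{\max,+}$, the following statements hold:
\begin{enumerate}
\item A direct solution exists if and only if $S$ has a continuous selection over $D$.
\item A reproductive solution exists if and only if there is a continuous map $\bm{s}$ on $D\times\mathbb{R}^{n}$ such that $\bm{s}(\bm{a},\bm{u})\in S(\bm{a})$ for all $\bm{u}$, and $\bm{s}(\bm{a},\bm{u})=\bm{u}$ for $\bm{u}\in S(\bm{a})$.
\end{enumerate}
In either case, the set $S$ is closed.
\end{theorem}
\begin{proof}
The conditions are necessary, since expressions are continuous.

The set $D$ is the projection of the closed semilinear cone given by $g\leq0$, and hence is itself a closed semilinear cone. Let $\bm{s}$ be a continuous selection. Then,
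$$
S=\{(\bm{a},\bm{x})\mid\bm{a}\in D,\ g(\bm{a},\bm{x})\leq0,\ f(\bm{a},\bm{x})\leq f(\bm{a},\bm{s}(\bm{a}))\},
$$
so that $S$ is closed. It is semilinear by its original first-order definition, and is a cone by homogeneity.

Put $L=\{\bm{a}\in D\mid\|\bm{a}\|=1\}$, and let $M$ be an integer bound for $\|\bm{s}\|$ on $L$. By Lemma~\ref{L-PL}, the polyhedron $S\cap(L\times[-M,M]^{n})$ has a PL selection. The cone over its graph is the graph of a positively homogeneous PL selection of $S$, which is an expression by Lemma~\ref{L-cones}.

In the second statement, $S$ is closed because $\bm{s}(\cdot,\bm{0})$ is a continuous selection. We repeat the argument with the pair $(\bm{a},\bm{u})$ in the role of the data, and apply Lemma~\ref{L-PL} with $E=\{(\bm{a},\bm{u})\in S\mid\|(\bm{a},\bm{u})\|=1\}$. The resulting expression equals $\bm{u}$ on $E$, and therefore on $S$.
\end{proof}

\subsection{Undecidability in two unknowns}

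By the theorem of Davis, Putnam, Robinson and Matiyasevich, no algorithm decides whether a polynomial with integer coefficients has an integer zero \cite{Matiyasevich}. The main result transfers this to direct solutions.
\begin{theorem}
\label{T-main}
There is an algorithm that converts any polynomial $P$ with integer coefficients into an unconstrained problem with two unknowns and six data, for which the following statements hold:
\begin{enumerate}
\item If $P$ has an integer zero, then the problem has a complete direct solution.
\item If $P$ has no integer zero, then the problem has no direct solution.
\end{enumerate}
The minimum in the problem equals $\mathbb{1}$ for all data. Over $\mathbb{R}_{\max,+}$, the sets of minimizers are compact, connected, and continuous in the Hausdorff metric.

Consequently, the existence of a direct solution and the existence of a complete direct solution are both undecidable.
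\end{theorem}
\begin{proof}
We construct a family $K$ of planar graphs over a two-dimensional polyhedron $L$. The integer unknowns will be the winding numbers of a selection around the two holes of a graph. Tori in $L$ impose quadratic equations on these numbers, and cylinders impose linear ones.

\emph{Step 1: the equations.} We first replace $P=0$ by a system in integer unknowns $\xi_{1},\ldots,\xi_{2m}$ and $\eta_{1},\ldots,\eta_{2m}$, which consists of the equations
\begin{equation}
\xi_{2j-1}\eta_{2j}=\xi_{2j}\eta_{2j-1},
\qquad
j=1,\ldots,m,
\label{E-quadratic}
\end{equation}
and of linear equations with integer coefficients, each of one of the forms
\begin{equation}
e_{1}\xi_{1}+\cdots+e_{2m}\xi_{2m}=e_{0},
\qquad
e_{1}\eta_{1}+\cdots+e_{2m}\eta_{2m}=e_{0},
\label{E-linear}
\end{equation}
with a nonzero left-hand side.

To this end, introduce variables for the intermediate results in the evaluation of $P$, so that all equations become linear or of the form $z=xy$. Allocate an index $j$ to each variable, and impose $\xi_{2j-1}=1$ and $\eta_{2j-1}=1$. Then, \eqref{E-quadratic} reads $\xi_{2j}=\eta_{2j}$, and so the variable has a copy in each of the two groups of unknowns. Allocate a further index $j$ to each equation $z=xy$, and impose $\xi_{2j-1}=x$, $\xi_{2j}=z$, $\eta_{2j-1}=1$ and $\eta_{2j}=y$, using the copies from the appropriate group. Write the remaining linear equations in the first group. The system obtained is solvable exactly when $P$ has an integer zero.

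\emph{Step 2: the family.} Let $W$ be the union of $m$ tori $(\mathbb{R}/\mathbb{Z})^{2}$ with their origins identified. Denote the coordinate loops of the $j$th torus by $c_{2j-1}$ and $c_{2j}$. For each equation \eqref{E-linear}, let $w\colon\mathbb{R}/\mathbb{Z}\to W$ traverse the loop $c_{1}^{e_{1}}\cdots c_{2m}^{e_{2m}}$ at constant speed. Take a cylinder $(\mathbb{R}/\mathbb{Z})\times[0,5]$ with coordinates $(\phi,t)$, and attach it by identifying $(\phi,0)$ with $w(\phi)$.

The resulting connected space $L$ is made of finitely many rectangles, glued along edges by affine bijections. We triangulate it so that the coordinates above are affine on each simplex, and embed it in $\mathbb{R}^{5}$ by placing the vertices at distinct integer points $(i,i^{2},\ldots,i^{5})$. Any six such points are affinely independent, and hence this is an embedding.

Let $\Gamma_{+}$ be the boundary of the square $[0,2]\times[-1,1]$ with center $\bm{z}_{+}=(1,0)$. Let $\gamma_{+}\colon\mathbb{R}/\mathbb{Z}\to\Gamma_{+}$ traverse it counterclockwise at constant speed, starting from the origin. Define
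$$
\Gamma_{-}=-\Gamma_{+},
\qquad
\bm{z}_{-}=-\bm{z}_{+},
\qquad
\gamma_{-}=-\gamma_{+},
\qquad
\Theta=\Gamma_{+}\cup\Gamma_{-},
$$
and, for $t\geq0$, the maps
$$
\kappa_{t}^{+}(x_{1},x_{2})=(\max(x_{1},\min(0,2t-2)),\,x_{2}),
\qquad
\kappa_{t}^{-}(\bm{x})=-\kappa_{t}^{+}(-\bm{x}).
$$
On $\Theta$, the map $\kappa_{0}^{+}$ is the identity. As $t$ grows, $\kappa_{t}^{+}$ fixes $\Gamma_{+}$ and flattens $\Gamma_{-}$ onto the common side, so that $\kappa_{t}^{+}(\Theta)=\Gamma_{+}$ for $t\geq1$. On the cylinder of an equation in the unknowns $\xi_{i}$, we write $\Gamma$, $\bm{z}$, $\gamma$, $\kappa_{t}$ for these objects with the plus sign. For an equation in the unknowns $\eta_{i}$, we take the minus sign.

Put $K(\bm{b})=\Theta$ for $\bm{b}\in W$, and on each cylinder put
$$
K(\phi,t)=
\begin{cases}
\kappa_{t}(\Theta),&0\leq t\leq4;
\\
\{\gamma(e_{0}\phi+y)\mid0\leq y\leq5-t\},&4\leq t\leq5.
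\end{cases}
$$
These definitions agree at $t=0$ and $t=4$.

The space $L$ is covered by open sets, on each of which
\begin{equation}
K(\bm{b})=\Phi(\bm{b},Y)
\label{E-local}
\end{equation}
for a connected finite graph $Y$ and a PL map $\Phi$. The sets are as follows:
\begin{enumerate}
\item[(a)] the union of $W$ and the parts $t<2$ of all cylinders, where $Y=\Theta$, and $\Phi(\bm{b},\cdot)$ is the identity on $W$ and $\kappa_{t}$ on the cylinders;
\item[(b)] the part $1<t<4$ of a cylinder, where $Y=\Gamma$, and $\Phi(\bm{b},\cdot)$ is the identity;
\item[(c)] the part $t>3$ of a cylinder, where $Y=[0,1]$, and $\Phi(\bm{b},y)=\gamma(e_{0}\phi+\min(y,5-t))$.
\end{enumerate}
In particular, $K$ is a polyhedron, and its fibers are connected subsets of $[-2,2]\times[-1,1]$ that depend continuously on $\bm{b}$.

\emph{Step 3: a selection solves the equations.} We prove a stronger statement, which is needed in Section~\ref{S-APS}. Suppose that $\bm{s}\colon L\to\mathbb{R}^{2}$ is continuous and
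\begin{equation}
\dist(\bm{s}(\bm{b}),K(\bm{b}))<1,
\qquad
\bm{b}\in L.
\label{I-near}
\end{equation}
We claim that the system \eqref{E-quadratic}, \eqref{E-linear} is solvable.

Both points $\bm{z}_{\pm}$ are at distance $1$ from $\Theta$, and so $\bm{s}$ avoids them on $W$. Let $\xi_{i}$ and $\eta_{i}$ be the winding numbers of the loop $\bm{s}\circ c_{i}$ around $\bm{z}_{+}$ and $\bm{z}_{-}$. The fundamental group of the plane without two points is free. The classes of $\bm{s}\circ c_{2j-1}$ and $\bm{s}\circ c_{2j}$ commute in this group, and are therefore powers of one element. Hence, the vectors $(\xi_{2j-1},\eta_{2j-1})$ and $(\xi_{2j},\eta_{2j})$ are linearly dependent, which is \eqref{E-quadratic}.

On a cylinder, all fibers are at distance at least $1$ from $\bm{z}$. The winding number of $\bm{s}(\cdot,t)$ around $\bm{z}$ is thus defined and independent of $t$. At $t=0$, it equals the left-hand side of the corresponding equation \eqref{E-linear}. At $t=5$, we have
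$$
\|\bm{s}(\phi,5)-\gamma(e_{0}\phi)\|<1=\|\gamma(e_{0}\phi)-\bm{z}\|.
$$
The linear homotopy between these two loops avoids $\bm{z}$, so that the winding number is $e_{0}$. This gives \eqref{E-linear}.

\emph{Step 4: a solution of the equations gives a selection.} Suppose that the integers $\xi_{i},\eta_{i}$ satisfy the system. By \eqref{E-quadratic}, for each $j$ there are integers $\alpha,\beta,\mu,\nu$ with
$$
(\xi_{2j-1},\eta_{2j-1})=\mu(\alpha,\beta),
\qquad
(\xi_{2j},\eta_{2j})=\nu(\alpha,\beta).
$$
Let $\omega\colon\mathbb{R}/\mathbb{Z}\to\Theta$ be the PL loop $\gamma_{+}^{\alpha}\gamma_{-}^{\beta}$ based at the origin. On the $j$th torus, put $\bm{s}(\phi_{1},\phi_{2})=\omega(\mu\phi_{1}+\nu\phi_{2})$. This defines $\bm{s}$ on $W$ with the winding numbers $\xi_{i},\eta_{i}$.

On a cylinder, put $\bm{s}(\phi,t)=\kappa_{t}(\bm{s}(w(\phi)))$ for $t\leq2$. The loop at $t=2$ lies in $\Gamma$, and winds $e_{0}$ times around $\bm{z}$ by \eqref{E-linear}. Hence, it equals $\gamma(e_{0}\phi+\psi(\phi))$ for a real PL function $\psi$ on $\mathbb{R}/\mathbb{Z}$. Take an integer $M\geq\max|\psi|$, and let $\psi_{t}$ be the truncation of $\psi$ to the interval with endpoints $\pm M\max(0,3-t)$. For $t\geq2$, put $\bm{s}(\phi,t)=\gamma(e_{0}\phi+\psi_{t}(\phi))$. Since $\psi_{t}=0$ for $t\geq3$, the map $\bm{s}$ is a PL selection of $K$.

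\emph{Step 5: the selection extends to a parametrization.} On each set of the cover \eqref{E-local}, we have $\bm{s}(\bm{b})=\Phi(\bm{b},\tilde{s}(\bm{b}))$ for a PL map $\tilde{s}$ into $Y$. In case (a), take $\tilde{s}=\bm{s}$ on $W$ and $\tilde{s}(\phi,t)=\bm{s}(w(\phi))$ on the cylinders. In case (b), take $\tilde{s}=\bm{s}$, and in case (c), take $\tilde{s}=0$.

Subdivide $L$ so that the closed star $N_{i}$ of each vertex $i=1,\ldots,l$ lies in one set of the cover, and denote the barycentric coordinates by $\beta_{i}(\bm{b})$. The star has a PL contraction to its center: at time $v\in[0,1]$, replace each $\beta_{j}$ with $j\ne i$ by $\min(\beta_{j},1-v)$, and add the remainder to $\beta_{i}$. Compose this contraction with $\tilde{s}$, continue along a PL path through the whole of $Y$, and apply $\Phi(\bm{b},\cdot)$ at the original point $\bm{b}$. We obtain a PL map $H_{i}$ on $N_{i}\times[0,1]$ such that
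$$
H_{i}(\bm{b},0)=\bm{s}(\bm{b}),
\qquad
H_{i}(\bm{b},[0,1])=K(\bm{b}).
$$
For $2i-2\leq u\leq2i$, define
$$
H(\bm{b},u)=
\begin{cases}
H_{i}(\bm{b},\min(3\beta_{i}(\bm{b}),\,1-|u-2i+1|)),&\bm{b}\in N_{i};
\\
\bm{s}(\bm{b}),&\beta_{i}(\bm{b})=0.
\end{cases}
$$
All these definitions give $\bm{s}(\bm{b})$ where they overlap, and so $H$ is a PL map on $L\times[0,2l]$. Since $L$ is two-dimensional, each point has $\beta_{i}(\bm{b})\geq1/3$ for some $i$. Therefore, $H(\bm{b},[0,2l])=K(\bm{b})$ for all $\bm{b}\in L$.

\emph{Step 6: the problem.} Form the closed semilinear cones
$$
\widehat{L}=\{\lambda(1,\bm{b})\mid\lambda\geq0,\ \bm{b}\in L\},
\qquad
\widehat{K}=\{\lambda(1,\bm{b},\bm{x})\mid\lambda\geq0,\ (\bm{b},\bm{x})\in K\}.
$$
By Lemma~\ref{L-cones}, take a retraction $\bm{\rho}$ of $\mathbb{R}^{6}$ onto $\widehat{L}$, and consider the problem
\begin{equation}
\begin{aligned}
&\text{minimize}&&d_{\widehat{K}}(\bm{\rho}(\bm{a}),\bm{x}).
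\end{aligned}
\label{P-hard}
\end{equation}
It is computed from $P$ by Steps~1 and~2 and Lemma~\ref{L-cones}, without solving the equations. Its minimum is $0$, and if $\bm{\rho}(\bm{a})=\lambda(1,\bm{b})$, then $S(\bm{a})=\lambda K(\bm{b})$. This gives the stated properties of the sets of minimizers.

A direct solution, restricted to the data $(1,\bm{b})$ with $\bm{b}\in L$, is a continuous selection of $K$. By Step~3, it can exist only if $P$ has an integer zero.

Conversely, let $P$ have an integer zero. The map $\widehat{H}$ that takes $\lambda(1,\bm{b},u)$ to $\lambda H(\bm{b},u)$ is a positively homogeneous PL map on a closed semilinear cone, and hence an expression. If $\lambda(\bm{a})$ denotes the first entry of $\bm{\rho}(\bm{a})$, then
$$
\bm{X}(\bm{a},u)=\widehat{H}\bigl(\bm{\rho}(\bm{a}),\,\min(2l\lambda(\bm{a}),\max(0,u))\bigr)
$$
is a complete direct solution of \eqref{P-hard}.
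\end{proof}

We draw two consequences. The length of an expression is the number of its symbols, with exponents written in binary.
\begin{corollary}
For problems with two unknowns and six data that have a direct solution, the length of the shortest one is not bounded by any computable function of the length of the problem.
\end{corollary}
\begin{proof}
Such a bound would leave finitely many candidates, which could be tested by Lemma~\ref{L-transfer}, contrary to Theorem~\ref{T-main}.
\end{proof}

Our definition of a direct solution excludes case distinctions. Let us say that a problem is \emph{solved in $c$ cases} if there are $c$ vector expressions such that, for each $\bm{a}\in D$, at least one of them gives a minimizer. Every problem is solved in finitely many cases, since the lexicographically first minimizer of the least norm is a positively homogeneous function of $\bm{a}$ with a semilinear graph. However, no fixed allowance of cases restores decidability.
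\begin{corollary}
For each fixed $c\geq1$, it is undecidable whether an unconstrained problem with two unknowns and eight data can be solved in $c$ cases.
\end{corollary}
\begin{proof}
Take $K$ and $L$ from the proof of Theorem~\ref{T-main}. Let $J$ be a union of rational segments $J_{1},\ldots,J_{c}$ in the plane, which start at the origin and have no other common points. Let $K'$ be the union of the following families: the fibers $K(\bm{b})$ over $L\times J_{c}$, and the single point $\bm{y}_{i}=(0,3i)$ over $L\times J_{i}$ for each $i<c$. Form the problem \eqref{P-hard} for the polyhedron $K'$ over $L\times J\subset\mathbb{R}^{7}$.

If $P$ has an integer zero, then a PL selection of $K$ and the constants $\bm{y}_{i}$, made homogeneous as in Step~6, solve this problem in $c$ cases.

Conversely, $c$ expressions that solve it give continuous maps $\bm{X}_{1},\ldots,\bm{X}_{c}$ on $L\times J$. Fix $\bm{b}\in L$, and approach the origin along each segment. We find that the $c$ points $\bm{X}_{j}(\bm{b},\bm{0})$ include $\bm{y}_{1},\ldots,\bm{y}_{c-1}$ and a point of $K(\bm{b})$. Thus, exactly one of them lies in each of the disjoint compact sets $\{\bm{y}_{1}\},\ldots,\{\bm{y}_{c-1}\}$ and $[-2,2]\times[-1,1]$. As $L$ is connected, the index of the point in the last set does not depend on $\bm{b}$. This yields a continuous selection of $K$, and so $P$ has an integer zero.
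\end{proof}

\subsection{Some special cases}

Call a problem \emph{convex} if all sets $S(\bm{a})$ are tropically convex. For the objective function of \eqref{P-source}, the condition that its value is at most $\theta$ reads, in tropical notation, as $\bm{A}\bm{x}\oplus\bm{p}\leq\theta\bm{x}$ and $\bm{q}^{-}\bm{x}\oplus r\leq\theta$. Inequalities between tropically affine functions are preserved by tropically convex combinations. Hence, this function gives a convex problem under any two-sided constraints $\bm{B}\bm{x}\oplus\bm{g}\leq\bm{C}\bm{x}\oplus\bm{h}$, where all coefficients may be arbitrary expressions in the data.

In contrast to Theorem~\ref{T-main}, continuity of the solution sets is sufficient for such problems.
\begin{theorem}
\label{T-convex}
For any convex problem with $k$ data, the following statements hold:
\begin{enumerate}
\item A direct solution exists if and only if the refinement $S_{k}$ has nonempty fibers over $D$.
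\item A complete direct solution exists if and only if $S$ is closed and lower semicontinuous over $D$. It can then be chosen reproductive.
\end{enumerate}
Both conditions are decidable, and the solutions can be computed.
\end{theorem}
\begin{proof}
The fibers $S(\bm{a})$ are closed, and so the first statement follows from Lemma~\ref{L-refinement} and Theorem~\ref{T-criterion}.

If $\bm{X}$ is a complete direct solution, then $S$ is closed by Theorem~\ref{T-criterion}. It is lower semicontinuous, since each of its points lies on a continuous selection $\bm{X}(\cdot,\bm{u})$.

Conversely, assume these two properties. Put $d(\bm{a},\bm{u})=\dist(\bm{u},S(\bm{a}))$ and
$$
s_{i}(\bm{a},\bm{u})=2d(\bm{a},\bm{u})+\max_{\bm{y}\in S(\bm{a})}(y_{i}-2\|\bm{y}-\bm{u}\|),
\qquad
i=1,\ldots,n.
$$
The maximum is attained, because $y_{i}-2\|\bm{y}-\bm{u}\|\leq u_{i}-\|\bm{y}-\bm{u}\|$. As a function of $(\bm{a},\bm{u})$, it is lower semicontinuous, since $S$ is. The same inequality then shows that the maximizers are locally bounded, and the closedness of $S$ gives upper semicontinuity. The function $d$ is continuous for the same reasons, and thus so is $\bm{s}$.

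Take one maximizer for each $i$, and a point of $S(\bm{a})$ nearest to $\bm{u}$. The vector $\bm{s}(\bm{a},\bm{u})$ is their tropical combination with the coefficients $2d(\bm{a},\bm{u})-2\|\bm{y}-\bm{u}\|$, the greatest of which is $0$. Hence, it belongs to $S(\bm{a})$. For $\bm{u}\in S(\bm{a})$, we have $\bm{s}(\bm{a},\bm{u})=\bm{u}$. By Theorem~\ref{T-criterion}, a reproductive solution exists.

Both conditions are first-order, and the solutions can be found by enumeration and Lemma~\ref{L-transfer}.
\end{proof}

The next consequence shows that two is the least possible number of unknowns in Theorem~\ref{T-main}.
\begin{corollary}
\label{C-components}
The existence of a direct solution, and that of a complete direct solution, are decidable for problems in which every connected component of every set $S(\bm{a})$ is tropically convex. In particular, they are decidable for all problems with one unknown.
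\end{corollary}
\begin{proof}
A complete direct solution makes all sets $S(\bm{a})$ connected, and hence the problem convex. Convexity is a first-order property, so that we can test it and then apply Theorem~\ref{T-convex}.

For direct solutions, write $S$ as a union of cells $Q_{i}$. Partition $D$ into cells that are contained in or disjoint from the projection of each of the sets $Q_{i}$ and $\overline{Q}_{i}\cap\overline{Q}_{j}$. If $Q_{i}(\bm{a})$ is nonempty, then $\overline{Q}_{i}(\bm{a})$ is its closure, and lies in $S(\bm{a})$. Thus, over a cell of $D$, the fibers of $S$ are unions of closed convex sets $\overline{Q}_{i}(\bm{a})$ with a fixed pattern of intersections. Grouping these sets by the connected components of this pattern splits $S$ over the cell into finitely many disjoint, relatively closed sheets, whose fibers are the components of $S(\bm{a})$.

A continuous selection stays in one sheet over each cell. There are finitely many ways to choose the sheets, and Lemma~\ref{L-refinement} tests each choice. It remains to apply Theorem~\ref{T-criterion}. For one unknown, the components are closed intervals, which are tropically convex.
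\end{proof}

\section{Application to project scheduling}
\label{S-APS}

We return to the project model of \cite{KrivulinDirect}, with time lags, release dates, release deadlines and time windows, and add renewable resources to it. As is customary \cite{NSZ}, the resources are described by \emph{forbidden sets} of activities, which may not all be in progress at the same time. A forbidden set $F$ corresponds to a resource of capacity $|F|-1$, of which each activity in $F$ needs one unit. Single machines give forbidden pairs.

\subsection{Representation and solvability of scheduling problem}

Let $\bm{x}$ be the vector of initiation times. We assume that the activities have given durations, which form a diagonal matrix $\bm{A}$, so that, in tropical notation, the vector of completion times is $\bm{y}=\bm{A}\bm{x}$. Let $\bm{B}$ be the matrix of start-start lags, $\bm{g}$ and $\bm{h}$ the vectors of release dates and deadlines, and $\bm{q}$ and $\bm{p}$ the lower and upper boundaries of the time windows. Minimizing the maximum flow-time is the problem
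\begin{equation}
\begin{aligned}
&\text{minimize}&&(\bm{x}^{-}\oplus\bm{q}^{-})(\bm{A}\bm{x}\oplus\bm{p}),
\\
&\text{subject to}&&\bm{B}\bm{x}\leq\bm{x},\qquad\bm{g}\leq\bm{x}\leq\bm{h},
\\
&&&\Bigl(\bigoplus_{i\in F}y_{i}^{-1}\Bigr)^{-1}\leq\bigoplus_{i\in F}x_{i}\quad\text{for each forbidden set $F$}.
\end{aligned}
\label{P-schedule}
\end{equation}
The last constraint says that some activity in $F$ ends no later than the last of them starts. Any lag, date or window may be absent, and those present, as well as the durations, are expressions in the data $\bm{a}$. The objective function is bounded below by the durations, and so its minimum is attained whenever a schedule exists.

Without forbidden sets, this problem is solved completely in \cite{KrivulinDirect}. Their effect is described by the next result.
\begin{theorem}
\label{T-schedule}
For problem \eqref{P-schedule}, the following statements hold:
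\begin{enumerate}
\item If all forbidden sets are pairs, then the existence of a direct solution, and that of a complete direct solution, are decidable.
\item If forbidden sets of eight activities are allowed, then the existence of a direct solution is undecidable. This remains true when all durations are equal, five activities have prescribed initiation times $a_{1},\ldots,a_{5}$, and all other numbers are fixed rational multiples of a time unit $a_{0}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix the data. The constraint for a pair $\{i,j\}$ is void if one of the two durations is nonpositive. Otherwise, it requires $y_{i}\leq x_{j}$ or $y_{j}\leq x_{i}$, and these closed conditions exclude each other. For a fixed choice of the alternatives, the optimal schedules are described by tropically affine inequalities, and form a closed tropically convex set, which is connected. These sets, when nonempty, are therefore the components of $S(\bm{a})$, and Corollary~\ref{C-components} applies.

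For the second statement, take a polynomial $P$, the polyhedra $K$ and $L$ from the proof of Theorem~\ref{T-main}, and the family $S$ of minimizers of \eqref{P-hard}. Let $K^{\ast}\subset\mathbb{R}^{7}$ consist of the points $(\bm{b},\bm{x})$, where $\bm{b}\in\mathbb{R}^{5}$, and $\bm{x}$ is obtained from a point of $S(1,\bm{b})$ by truncating its entries to $[-3,3]$. As a PL image of a closed semilinear set, $K^{\ast}$ is closed and semilinear. It coincides with $K$ over $L$. The set
$$
Z=\{(\bm{b},\bm{x})\in L\times[-3,3]^{2}\mid\dist(\bm{x},K(\bm{b}))\geq1\}
$$
is a polyhedron, because $K(\bm{b})$ is continuous, and it is disjoint from $K^{\ast}$. Compute a rational $\varepsilon>0$ such that $3\varepsilon<\dist(Z,K^{\ast})$. Let $G$ be the finite set of points of $\varepsilon\mathbb{Z}^{7}$ at distance less than $\varepsilon$ from $Z$.

We define a project without time windows, in which all durations are $2\varepsilon a_{0}$. Every feasible schedule is then optimal. Activity $i=1,\ldots,5$ has both its release date and its deadline equal to $a_{i}$. Activities $6$ and $7$ have the release date $-3a_{0}$ and the deadline $3a_{0}$. For each $\bm{v}\in G$, we add eight activities that form a forbidden set. One of them starts at time $0$. The others start at the times $x_{i}-v_{i}a_{0}$ for $i=1,\ldots,7$, each of which is enforced by two opposite start-start lags. A schedule is thus determined by $x_{6}$ and $x_{7}$.

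Let $a_{0}=1$ and $\bm{z}=(x_{1},\ldots,x_{7})$. The forbidden set of $\bm{v}$ is violated exactly when its eight initiation times differ pairwise by less than $2\varepsilon$. This happens if $\|\bm{z}-\bm{v}\|<\varepsilon$, and only if $\|\bm{z}-\bm{v}\|<2\varepsilon$. It follows that all points of $Z$ are infeasible, and all points of $K^{\ast}$ are feasible.

Suppose that the scheduling problem has a direct solution. Its entries $x_{6},x_{7}$, taken at the data $(1,\bm{b})$ with $\bm{b}\in L$, form a continuous map whose graph avoids $Z$. This map satisfies \eqref{I-near}, and so $P$ has an integer zero.

Conversely, let $P$ have an integer zero. Take a direct solution $\bm{X}(\bm{a})$ of \eqref{P-hard}, and define $x_{6},x_{7}$ by truncating its entries to $[-3a_{0},3a_{0}]$. For $a_{0}>0$, the resulting schedule is feasible by homogeneity and the definition of $K^{\ast}$. For $a_{0}=0$, it is feasible because all durations vanish. For $a_{0}<0$, no schedule exists. Hence, we have a direct solution.
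\end{proof}

\subsection{Numerical example}

The smallest project with a resource already shows the three possible outcomes of the decision procedure. We put the time unit equal to $1$ and use ordinary notation. Two activities of duration $2$ share a machine. The first starts at a given time $a$, which is restricted by $0\leq a\leq c$ for a fixed rational $c$ with $0<c\leq4$. The second starts at an unknown time $x$, and has the time window $[3,4]$. The maximum flow-time is
$$
\max(x+2,4)-\min(x,3)=\max(2,\,x-1,\,4-x),
$$
and the machine requires $x\geq a+2$ or $x\leq a-2$.

The least values under these alternatives are $\max(2,a+1)$ and $\max(2,6-a)$. Therefore, the minimum is
$$
\theta=\max(2,\min(a+1,6-a)),
$$
which is an expression for every $c$. The optimal initiation times are given by
$$
S(a)=
\begin{cases}
[a+2,\max(3,a+2)],&0\leq a<5/2;
\\
\{1/2,\,9/2\},&a=5/2;
\\
\{a-2\},&5/2<a\leq4.
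\end{cases}
$$

If $c<5/2$, then the problem is convex, and its solution sets vary continuously. In tropical notation with the time unit $a_{0}$, a complete direct solution is
$$
x=u,
\qquad
a_{0}^{2}a\leq u\leq a_{0}^{3}\oplus a_{0}^{2}a.
$$

If $c=5/2$, then $x=a_{0}^{2}a$ is still a direct solution. There is no complete one, because the set $S(5/2)$ is disconnected.

Finally, let $c>5/2$. The minimizers tend to $9/2$ as $a$ approaches $5/2$ from the left, and to $1/2$ as it approaches from the right. The first refinement has an empty fiber at $a=5/2$, and no direct solution exists.

\end{document}
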